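# Converse Drift Analysis of Random Repair Algorithms for Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Drift analysis bounds the runtime of a randomised algorithm by exhibiting a potential function. For random walks such as Papadimitriou's 2-SAT algorithm, the potential is a concave quadratic, which lets variance compensate for zero or slightly negative drift. This paper asks what follows when no such potential exists. We prove a converse drift theorem in every dimension $d$, for processes whose bounded steps an adversary chooses from a position-independent family. Either a concave quadratic certifies an exit time of $O(\tau)$ from a ball, or the adversary can stay for $\tau$ steps in a ball that is $O(d\log(2d\tau))$ times wider.

The converse gives lower bounds for all algorithms that keep a finite state at each variable and repeatedly resample a violated constraint by a fixed rule. Runtime is measured in the worst case over initial states and choices of constraint. A finite constraint language admits a linear-time rule exactly when it has finite duality. For every integer $k\ge1$, some language has optimal runtime $\Theta(n^k)$. Every rule needs exponential time if the language simulates Horn-SAT or linear equations. For Boolean languages the classification is complete: a linear-time rule exists, or Papadimitriou's walk is optimal with runtime $\Theta(n^2)$, or every rule needs exponential time.

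## 1 Introduction

Drift analysis turns information about one iteration of an algorithm into a bound on its runtime [Hajek, 1982; He and Yao, 2001]. It also applies when the expected progress is zero, provided that the process fluctuates. Lehre and Lin [2024] proved exponential tail bounds in this regime, and even under a small negative drift. Their first applications are the 2-SAT algorithm of Papadimitriou [1991] and the recolouring algorithm of McDiarmid [1993].

These two algorithms share a design. They start anywhere, take an arbitrary violated constraint, and change it at random. Each analysis rests on a well-chosen one-dimensional statistic. If no suitable statistic is found for another problem, the drift theorem does not tell us whether the analysis, the algorithm or the design is at fault. This paper develops tools that separate these possibilities.

### 1.1 Related Works

Variance drift theorems appear in [Kötzing, 2016; Göbel et al., 2018; Hevia Fajardo et al., 2023; Lehre and Lin, 2024]. Additive drift has a familiar formal converse, since the expected remaining runtime is itself a potential. That potential has no prescribed form, so its existence is hard to refute.

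The closest work on converse results concerns probabilistic vector addition systems, which have a fixed finite set of transitions. Brázdil et al. [2019] found a gap between linear and quadratic termination time. For strongly connected systems, Ajdarów [2025] showed that the termination time is, in probability, either $n^{k\pm\varepsilon}$ for an efficiently computable integer $k$, or at least $2^{n^{1/2-\varepsilon}}$. Exit from a box is a special case. Thus the integer exponent in our Theorem 2 is, in that weaker form, due to Ajdarów.

Kumar [2006] extended Papadimitriou's argument to connected row convex and related constraints. Exponential lower bounds are known for particular walks [Alekhnovich and Ben-Sasson, 2007; Gao et al., 2026]. Our lower bounds cover every rule, including rules with auxiliary states.

### 1.2 Our Contributions

Theorem 1 shows that concave quadratic potentials capture worst-case exit times, up to a rescaling of the region. The steps must be bounded, and the available steps must not depend on the position. The family of steps may be infinite and may depend on the problem size, so small negative drifts are covered. For a fixed finite family, Theorem 2 determines the expected exit time up to a constant factor whenever it is polynomial. Theorem 3 transfers this to every fixed repair rule.

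We then ask what the best rule for a given constraint language can achieve.

- Linear time is possible exactly for languages with finite duality. All others need $\Omega(n^2)$ repairs (Theorem 4).
- Every integer $k\ge1$ is the optimal runtime exponent of some language (Theorem 5).
- Languages that simulate Horn-SAT or linear equations need exponential time. Polynomial time would require $\Omega(\log n)$ bits of state per variable (Theorem 6).
- Boolean languages obey a linear, quadratic or exponential trichotomy (Theorem 7).

All bounds concern worst-case initial states and worst-case choices of the constraint to repair, as in the guarantees of Papadimitriou and McDiarmid. On domains with more than two values, we do not characterise all languages with polynomial runtime.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order. Pseudo-code, cited theorems and proofs are in the appendix.

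A *step* is a probability distribution $\alpha$ on the closed unit ball of $\mathbb R^d$. For $\xi\sim\alpha$, put $m_\alpha=\mathrm E\,\xi$ and $\Sigma_\alpha=\mathrm E\,\xi\xi^\top$.

**Definition 1** ($\mathcal A$-process). Let $\mathcal A$ be a nonempty family of steps. An adapted sequence $(X_t)$ is an *$\mathcal A$-process* if the conditional law of $X_{t+1}-X_t$ given $\mathcal F_t$ always belongs to $\mathcal A$. Its exit time is $T_b=\min\{t:|X_t|>b\}$.

One may think of an adversary who chooses each step, using the history and private randomness.

A *language* $\Gamma$ is a finite set of nonempty relations of arity at most $r$ on a finite domain $D$. An instance has $n$ variables and constraints $R(v_1,\dots,v_m)$, where $R\in\Gamma$ and the $v_i$ are distinct. Repeated variables can be accommodated by adding the relations they induce to $\Gamma$.

**Definition 2** (Repair rule). A *repair rule* has a set $Q$ of $K$ states. For each $m$-ary $R\in\Gamma$, it declares some tuples in $Q^m$ *flawed*, and assigns a distribution on $Q^m$ to each flawed tuple.

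In a run, every variable holds a state. While some constraint holds a flawed tuple, a scheduler selects one such constraint, and its tuple is replaced by a sample from the assigned distribution. Let $T$ be the number of repairs. Let $W(n)$ be the supremum of $\mathrm E\,T$ over satisfiable $n$-variable instances, initial states and history-dependent schedulers.

The rule *solves* $\Gamma$ if there is a decoder $o:Q\to D$ that, for every $R$, maps all unflawed tuples into $R$. It is *memoryless* if $Q=D$ and the flawed tuples are those outside $R$. Rules are fixed independently of $n$ unless stated otherwise.

### 2.1 Previous Works and Discussion

Lehre and Lin [2024, Theorem 1] consider a process on $[0,b]$ with

$$\mathrm E\big[(X_{t+1}-X_t)^2-2(X_{t+1}-X_t)(b-X_t)\mid\mathcal F_t\big]\ge\delta .$$

This says that the concave quadratic $b^2-(b-X_t)^2$ decreases by at least $\delta$ in expectation. A recurrence then gives an exponential tail on the time scale $b^2/\delta$. In our setting, their recurrence reads as follows.

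**Lemma 1.** *If $\mathrm E\,T_b\le\theta$ for every $\mathcal A$-process with $|X_0|\le b$, then each of them satisfies $\Pr(T_b>\tau)\le2^{-\lfloor\tau/\lceil2\theta\rceil\rfloor}$.*

It remains to find the correct time scale, and to decide whether quadratic potentials can always detect it.

## 3 A Duality Method in Lower Tail Bound

### 3.1 Quadratic Potentials Suffice up to Rescaling

Call $U(x)=\langle u,x\rangle-x^\top Mx$, with $M\succeq0$, a *potential at radius $b$* if

$$\mathrm E_{\xi\sim\alpha}\,U(x+\xi)\le U(x)-1\qquad\text{for all }|x|\le b\text{ and }\alpha\in\mathcal A .$$

Let $V(b)$ be the infimum of $b|u|+b^2\operatorname{tr}M$ over these potentials, with $V(b)=\infty$ if there is none.

**Theorem 1.** *Let $\mathcal A$ be any nonempty family of steps in $\mathbb R^d$, and let $b\ge1$.*

*(a) Every $\mathcal A$-process with $|X_0|\le b$ satisfies $\mathrm E\,T_b\le4V(b)$.*

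*(b) For every positive integer $\tau<V(b)$ and every $\rho\ge4b$, some $\mathcal A$-process with $X_0=0$ satisfies*

$$\Pr(T_\rho\le\tau)\le2d\tau\exp\Big(-\frac{\rho}{200\,bd}\Big).$$

The proof of (b) applies minimax duality to obtain a mixture of steps with nearly stationary first and second moments. We turn it into a linear feedback strategy, analysed through a Lyapunov inequality as in linear control theory.

A rescaling by $\log\tau$ is unavoidable. On the line, take the two $\pm1$ steps with means $\pm1/3$. Then $V(2)=\infty$, but the expected exit time from radius $\rho$ is $e^{O(\rho)}$.

### 3.2 The Exact Exponent of a Finite Family

Now let $\mathcal A$ be finite. A set of steps is *balanced* if some combination of their means, with all weights strictly positive, is zero. Unions of balanced sets are balanced. Hence each $\mathcal S\subseteq\mathcal A$ has a largest balanced subset $\operatorname{bal}(\mathcal S)$, possibly empty. Starting from $\mathcal S_1=\mathcal A$, define

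$$\mathcal B_j=\operatorname{bal}(\mathcal S_j),\qquad L_j=\operatorname{span}\{m_\alpha:\alpha\in\mathcal B_j\},\qquad \mathcal S_{j+1}=\{\alpha\in\mathcal B_j:\alpha(L_j)=1\}.$$

We alternately discard steps whose mean cannot be cancelled and steps whose noise cannot be corrected. The *exponent* of $\mathcal A$ is the least $k$ with $\mathcal B_k=\emptyset$, or $\infty$ if there is none. For finitely supported rational steps, linear programming computes it in polynomial time.

**Theorem 2.** *Let $\mathcal A$ be a fixed finite nonempty family with exponent $k$. There are constants $C,c>0$ such that the following hold for all $b\ge1$ and integers $\tau\ge1$.*

*(a) If $k<\infty$, then $k\le d+1$, and every $\mathcal A$-process with $|X_0|\le b$ satisfies $\mathrm E\,T_b\le Cb^k$. Some $\mathcal A$-process with $X_0=0$ satisfies $\Pr(T_b\le\tau)\le C\tau/b^k$.*

*(b) If $k=\infty$, some $\mathcal A$-process with $X_0=0$ satisfies $\Pr(T_b\le\tau)\le C\tau e^{-cb}$.*

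The following consequence of the definitions is useful for computing exponents.

> **(★)** Suppose a linear function has nonpositive expected change under every step in $\mathcal B_j$. By balance, all these expected changes are zero. The function therefore vanishes on $L_j$, and no step in $\mathcal B_{j+1}$ can change it.

## 4 Applications to Random 2-SAT and Graph Colouring

Fix a repair rule and a solution $\sigma$ of the instance. A variable $v$ in state $q$ has *type* $(q,\sigma(v))$, so there are $d=K|D|$ types.

Consider a relation $R$, a flawed tuple $(q_i)$ and a tuple $s\in R$ of solution values. If the rule samples $(q_i')$, the vector of type counts changes by $2r\xi$, where

$$\xi=\frac1{2r}\sum_i\big(e_{(q_i',s_i)}-e_{(q_i,s_i)}\big).$$

The laws of these vectors form the *family of the rule*. It does not depend on the instance.

**Lemma 2.** *For a rule with a nonempty family $\mathcal A$, every run on a satisfiable instance can be coupled with an $\mathcal A$-process from $0$ so that $T\le T_n$. Conversely, let $n\ge4rd$ and $\rho=n/(8rd)$. For every $\mathcal A$-process from $0$, some run on a satisfiable instance can be coupled with it so that $T\ge T_\rho$.*

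**Theorem 3.** *Consider a fixed rule with at least one flawed tuple, whose family has exponent $k$. If $k<\infty$, then $W(n)=\Theta(n^k)$, and every run on a satisfiable instance satisfies $\Pr(T>\tau)\le2e^{-\Omega(\tau/n^k)}$. If $k=\infty$, then $W(n)\ge e^{\Omega(n)}$.*

For example, *Papadimitriou's walk* flips a uniformly random variable of a violated clause. On 2-SAT, the Hamming distance to $\sigma$ always changes and never increases in expectation. By (★), $k\le2$.

McDiarmid's algorithm recolours a random vertex of a monochromatic triangle in a 3-colourable graph. Here $Q=\{-1,1\}$ and $D=\{-1,0,1\}$. The relation consists of the triples of distinct values, and the constant triples of states are flawed. Every step can change $\sum_v q_v\sigma(v)$ and preserves its expectation, so $\mathcal B_2=\emptyset$. The uniform mixture of all steps has mean zero, so $\mathcal B_1\neq\emptyset$. Thus the worst-case number of repairs is $\Theta(n^2)$.

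## 5 Applications to Constraint Languages

### 5.1 From Potentials to Rounding

To bound all rules at once, we extract a way of rounding distributions from any fast rule. For $\Phi:Q\times D\to\mathbb R$ and a step of the rule, write

$$\Delta=\sum_i\big(\Phi(q_i',s_i)-\Phi(q_i,s_i)\big).$$

**Lemma 3.** *Put $\Lambda=rK^{2r+1}|D|^{r+1}$. If $b\ge1$ and the family of a rule has $V(b)<\infty$, then there is $\Phi$ with $\|\Phi\|_\infty\le2V(b)/b$ such that every step satisfies*

$$\mathrm E\,\Delta\le\varepsilon\,\mathrm E|\Delta|-1,\qquad\text{where }\varepsilon=\Lambda/b. \tag{1}$$

For a nonzero vector $\mu\in\mathbb R_{\ge0}^D$, let $q(\mu)$ minimise $\sum_a\mu(a)\Phi(q,a)$, with ties broken by a fixed order. Put $f(\mu)=o(q(\mu))$.

A *row difference* is a function $h=\Phi(q',\cdot)-\Phi(q,\cdot)$. Call $\mu$ *$\varepsilon$-generic* if every row difference satisfies

$$\Big|\sum_a\mu(a)h(a)\Big|\ge\varepsilon\sum_a\mu(a)|h(a)|.$$

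Both $f$ and genericity are unchanged when $\mu$ is scaled.

**Lemma 4.** *Suppose the rule solves $\Gamma$, and every step satisfies $\mathrm E\,\Delta<\varepsilon\,\mathrm E|\Delta|$. If a distribution on $R\in\Gamma$ has $\varepsilon$-generic marginals $\mu_1,\dots,\mu_m$, then $(f(\mu_1),\dots,f(\mu_m))\in R$.*

Brakensiek and Guruswami [2019] use rounding by regions to design algorithms. Here the rounding is forced by the existence of a fast algorithm.

### 5.2 Linear Time Is Equivalent to Finite Duality

A language has *finite duality* if its minimal unsatisfiable instances have a bounded number of constraints. In this definition, constraints may repeat variables.

**Theorem 4.** *A language is solved by a fixed rule with $W(n)=O(n)$ if and only if it has finite duality. In that case the rule can be deterministic. Otherwise, every fixed rule solving it has $W(n)=\Omega(n^2)$.*

### 5.3 Every Exponent Is Optimal for Some Language

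Let $\Gamma_k$ have domain $\{0_1,1_1,\dots,0_k,1_k\}$, consisting of $k$ Boolean *layers*. Each relation confines its coordinates to specified layers and imposes one clause:

- a *unit* $(x)$ in layer $j$, for $1\le j\le k$;
- a *gate* $(x\wedge y\to z)$, with $x$ in layer $j$ and $y,z$ in layer $j+1$, for $1\le j<k$;
- the *exclusion* $(\neg y\vee\neg z)$ in layer $k$.

**Theorem 5.** *For every $k\ge1$, a memoryless rule solves $\Gamma_k$ with $W(n)=O(n^k)$, and every fixed rule solving $\Gamma_k$ has $W(n)=\Omega(n^k)$. Rules that depend on $n$, but have a bounded number of states, still have $W(n)=\Omega((n/\log n)^k)$.*

So the quadratic bounds of Papadimitriou and McDiarmid are one level of an infinite hierarchy, which finite auxiliary memory does not collapse.

### 5.4 Horn-SAT Needs Exponential Time w.h.p.

A *polymorphism* of $\Gamma$ is an operation $D^m\to D$ that preserves every relation when applied coordinatewise. A *minor* of an operation is obtained by permuting, identifying or adding arguments.

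We say that $\Gamma$ *simulates Horn-SAT or linear equations* if there is a minor-preserving map from its polymorphisms into one of two sets: the nonempty Boolean conjunctions, or the nonconstant affine functions over a prime field. This holds whenever $\Gamma$ pp-constructs Horn-3-SAT or linear equations modulo a prime [Barto et al., 2018].

**Theorem 6.** *Suppose $\Gamma$ simulates Horn-SAT or linear equations. There is a constant $c=c(\Gamma)$ with the following property. For every rule solving $\Gamma$ with $K\ge2$ states and every $n\ge K^c$, some satisfiable instance, initial states and scheduler give*

$$\Pr\big(T\le e^{n/K^c}\big)\le e^{-n/K^c}.$$

*The rule, including $K$, may depend on $n$.*

The arbitrary start matters, since unit propagation solves Horn-SAT from the all-zero assignment. Theorem 6 shows that no bounded-state rule can also recover quickly from every start.

### 5.5 The Boolean Trichotomy

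Call a Boolean language *walkable* if all its relations are conjunctions of clauses from the same one of these three lists:

1. clauses with at most two literals;
2. implications, negative unit clauses and positive clauses;
3. implications, positive unit clauses and negative clauses.

On such a language, Papadimitriou's walk uses the first violated clause of the selected constraint.

**Theorem 7.** *Let $\Gamma$ be a Boolean language, and consider fixed rules solving it.*

*(a) If $\Gamma$ has finite duality, some rule has $W(n)=O(n)$.*

*(b) If $\Gamma$ is walkable and lacks finite duality, Papadimitriou's walk has $W(n)=\Theta(n^2)$, and every rule has $W(n)=\Omega(n^2)$.*

*(c) In all remaining cases, every rule has $W(n)\ge e^{\Omega(n)}$.*

## 6 Conclusion

For position-independent families of bounded steps, the absence of a quadratic potential yields a strategy that delays exit. This turns variance drift analysis into a source of lower bounds for whole classes of algorithms. On Boolean languages, it identifies exactly where fixed repair rules are efficient in the worst case.

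The main open question is the converse of Theorem 6 on larger domains. Horn-SAT and linear equations are also conjectured to be the only obstructions to solvability in nondeterministic logarithmic space [Larose and Tesson, 2009]. It would be interesting to know whether the two classes agree. Our lower bounds also leave open what happens when the violated constraint is selected uniformly at random.

## A Pseudo-Code of Algorithms

**Algorithm 1: Random repair**

1. Give each variable an arbitrary state in $Q$.
2. While some constraint holds a flawed tuple, select any such constraint and resample its states according to the rule.
3. Return the decoded states.

## B Definitions and Theorems

**Freedman's inequality** [Freedman, 1975]. Let $S$ be a sum of martingale differences, each at most $a$ in absolute value, whose conditional variances sum to at most $v$. Then

$$\Pr(|S|\ge y)\le2\exp\big(-y^2/(2v+2ay/3)\big).$$

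**Tree obstructions** [Nešetřil and Tardif, 2000]. Call an instance a *tree* if its variable–constraint incidence multigraph is a tree. If $\Gamma$ has finite duality, there is $N\ge1$ such that every unsatisfiable instance admits a homomorphism from an unsatisfiable tree with at most $N$ constraints. The instance may repeat variables.

**Boolean polymorphisms** [Post, 1941; Creignou et al., 2008]. A Boolean language preserved by majority, by $x\vee(y\wedge z)$, or by $x\wedge(y\vee z)$ is walkable. If it is preserved by none of these, its polymorphisms are all conjunctions, all disjunctions, or all affine, with constants allowed in each case.

## C Omitted Proofs

### Proof of Lemma 1

Given any history before exit, the rest of the process is again an $\mathcal A$-process. By Markov's inequality, it survives another $\lceil2\theta\rceil$ steps with probability at most $1/2$. Iterating proves the claim. ∎

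### Proof of Theorem 1

(a) Up to and including time $T_b$, the process stays in the ball of radius $2b$. On this ball, a potential oscillates by at most $4(b|u|+b^2\operatorname{tr}M)$. Summing its expected decreases bounds $\mathrm E\min(T_b,t)$ by this quantity. Let $t\to\infty$ and take the infimum over potentials.

(b) *Duality.* The expected decrease of $U$ at $x$ under $\alpha$ is

$$-\langle u,m_\alpha\rangle+\operatorname{tr}\big(M(xm_\alpha^\top+m_\alpha x^\top+\Sigma_\alpha)\big). \tag{2}$$

Consider the compact convex set of pairs $(u,M)$ with $M\succeq0$ and $b|u|+b^2\operatorname{tr}M\le\tau$. None is a potential. So for each pair, some $(x,\alpha)$ with $|x|\le b$ makes (2) less than $1$. By compactness, finitely many choices of $(x,\alpha)$ suffice.

Since (2) is linear in $(u,M)$, the minimax theorem gives a distribution $\pi$ on these choices under which (2) has mean less than $1$ for every pair. Write

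$$\bar m=\mathrm E_\pi m_\alpha,\qquad \bar\Sigma=\mathrm E_\pi\Sigma_\alpha,\qquad z=x-\mathrm E_\pi x,\qquad G=\mathrm E_\pi\, m_\alpha z^\top .$$

Taking $M=0$ gives $|\bar m|\le b/\tau$. Taking $u=0$ and $M$ of rank one gives

$$\mathrm E_\pi(xm_\alpha^\top+m_\alpha x^\top)+\bar\Sigma\preceq(b^2/\tau)I.$$

Replacing $x$ by $z$ changes the left side by a matrix of norm at most $2b^2/\tau$. Also $|z|\le2b$, so Cauchy–Schwarz gives $|G^\top v|^2\le4b^2v^\top\bar\Sigma v$ for every $v$. Hence

$$G+G^\top+\bar\Sigma\preceq(3b^2/\tau)I,\qquad GG^\top\preceq4b^2\bar\Sigma. \tag{3}$$

*The strategy.* Put $\kappa=2b\rho\ge8b^2$. While $|X_t|\le\rho$, draw $(x,\alpha)$ with density $1+\langle z,X_t\rangle/\kappa$ relative to $\pi$, and use the step $\alpha$. This density lies in $[0,2]$ and has mean $1$. With $P=I+G/\kappa$, we obtain

$$X_{t+1}=PX_t+\bar m+\eta_t\qquad(t<T_\rho).$$

Given the history before the draw, $\eta_t$ has mean zero, norm at most $2$, and covariance at most $2\bar\Sigma$. Set $\eta_t=0$ for $t\ge T_\rho$.

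*Stability.* Put $\lambda=1+1/\tau$. By (3),

$$\kappa PP^\top=\kappa I+G+G^\top+GG^\top/\kappa\preceq\kappa\lambda I-\bar\Sigma/2 .$$

Thus $\|P^i\|\le\lambda^{i/2}<2$ for $i\le\tau$, and $\bar\Sigma\preceq2\kappa(\lambda I-PP^\top)$. Conjugate the last inequality by $\lambda^{-i/2}P^i$ and sum over $i<\tau$. The right side telescopes to at most $2\kappa\lambda I$. Therefore

$$\sum_{i<\tau}P^i\bar\Sigma(P^i)^\top\preceq2\kappa\lambda^\tau I\preceq6\kappa I .$$

*Concentration.* For $t\le\min(\tau,T_\rho)$,

$$X_t=\sum_{i<t}P^{t-1-i}\bar m+\sum_{i<t}P^{t-1-i}\eta_i .$$

The first sum has norm at most $2b\le\rho/2$. So exit by time $\tau$ requires some coordinate of the second sum to exceed $\rho/(2\sqrt d)$ in absolute value, for some $t\le\tau$.

For a fixed $t$ and coordinate, the summands are martingale differences bounded by $4$. Their total conditional variance is at most $12\kappa=24b\rho$. Freedman's inequality bounds the probability by $2e^{-\rho/(200bd)}$. A union bound over times and coordinates finishes the proof. ∎

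### Proof of Theorem 2

We use two facts from linear programming.

- **(F1)** For every $\mathcal S$, some linear function has expected change $0$ under the steps in $\operatorname{bal}(\mathcal S)$, and at most $-1$ under the other steps in $\mathcal S$. Indeed, for $\alpha\in\mathcal S\setminus\operatorname{bal}(\mathcal S)$, the vector $-m_\alpha$ is outside the cone generated by the means of $\mathcal S$. Sum the separating functionals and scale.
- **(F2)** If $\mathcal B_j\ne\emptyset$, every sufficiently short vector in $L_j$ is the mean of a mixture of steps from $\mathcal B_j$. This holds because $0$ is in the relative interior of the convex hull of their means.

*The bound on $k$.* Put $L_0=\mathbb R^d$. The steps in $\mathcal B_j$ are supported on $L_{j-1}$. If $\mathcal B_j\neq\emptyset$ and $L_j=L_{j-1}$, then $\mathcal B_{j+1}=\mathcal B_j$, so $k=\infty$. For finite $k$ we therefore have $d>\dim L_1>\dots>\dim L_{k-1}\ge0$, which gives $k\le d+1$.

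*Upper bound.* Fix $t$, and let $N(\mathcal S)$ be the expected number of steps from $\mathcal S$ used before time $\min(T_b,t)$. The linear function from (F1) changes by $O(b)$ in total, so

$$N(\mathcal S_j\setminus\mathcal B_j)=O\big(b+N(\mathcal A\setminus\mathcal S_j)\big).$$

Let $\Pi$ be the orthogonal projection onto $L_j^\perp$. Under $\alpha$, the expected change of $|\Pi X|^2$ is $2\langle\Pi X,m_\alpha\rangle+\mathrm E|\Pi\xi|^2$. This is nonnegative on $\mathcal B_j$, at least a positive constant on $\mathcal B_j\setminus\mathcal S_{j+1}$, and at least $-2b$ elsewhere. Hence

$$N(\mathcal B_j\setminus\mathcal S_{j+1})=O\big(b^2+b\,N(\mathcal A\setminus\mathcal B_j)\big).$$

By induction, $N(\mathcal A\setminus\mathcal B_j)=O(b^j)$. Take $j=k$ and let $t\to\infty$.

*A confinement estimate.* Suppose $Y_0=0$ and $|Y_{t+1}-Y_t|\le1$. Let $0<\gamma\le1$ and $a\ge1/\gamma$. Assume that the mean increment is $-\gamma Y_t/|Y_t|$ whenever $|Y_t|>a$. Since

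$$|y+\xi|\le|y|+\frac{\langle y,\xi\rangle}{|y|}+\frac{1}{2|y|},$$

the norm then decreases by at least $\gamma/2$ in expectation.

We use the exponential potential of Hajek [1982]. The inequality $e^w\le1+w+w^2$ for $|w|\le1$ shows that $e^{\gamma|Y_t|/2}$ does not increase in expectation when $|Y_t|>a$. Otherwise it increases by at most $e^{\gamma(a+1)/2}$. Optional stopping gives

$$\Pr\Big(\max_{t\le\tau}|Y_t|>2a\Big)\le3\tau e^{-\gamma a/2}. \tag{4}$$

In the lower bounds we may assume that $b$ is large, by increasing $C$.

*Infinite exponent.* The sets $\mathcal B_j$ stabilise at a nonempty set whose steps are supported on the span of their means. A process using only these steps stays in that span. By (F2), it can have mean increment $-\gamma X_t/|X_t|$ for a fixed $\gamma>0$, with $0/0$ read as $0$. Now (4) proves (b).

*Finite exponent.* If $k=1$, use $T_b>b$. Otherwise, decompose $X=Y^1+\dots+Y^k$ orthogonally, where $Y^i\in L_{i-1}\cap L_i^\perp$. Note that $L_k=\{0\}$.

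For $j<k$, a *move of level $j$* is a mixture from $\mathcal B_j$ with mean

$$-\gamma\sum_{i>j}Y^i/|Y^i|.$$

It exists for a small fixed $\gamma$ by (F2). It leaves $Y^i$ unchanged for $i<j$, and its increment in $Y^j$ has mean zero.

Put $a=b/(2k)$. Always use the least level $j$ with $|Y^{j+1}|>a$, or level $k-1$ if there is none. Whenever $i\ge2$ and $|Y^i|>a$, the level is below $i$. So (4) applies to each of $Y^2,\dots,Y^k$.

Let $n_j$ be the expected number of level-$j$ moves among the first $\tau$ moves, and put $N_j=n_1+\dots+n_j$. Fix $j<k-1$. A level-$j$ move changes $|Y^{j+1}|^2$ by at most $1-2\gamma a$ in expectation. Other moves of level at most $j+1$ increase it by at most $1$ in expectation, and higher levels leave it unchanged. Therefore $2\gamma a\,n_j\le N_{j+1}$.

It follows that $N_j\le kN_{j+1}/(2\gamma a)$. Since $N_{k-1}=\tau$, we get $N_1=O(\tau/b^{k-2})$. Finally, $Y^1$ is a martingale that only level-1 moves affect. Doob's inequality gives

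$$\Pr\Big(\max_{t\le\tau}|Y^1_t|>2a\Big)\le N_1/(4a^2)=O(\tau/b^k).$$

Exit requires $|Y^i|>2a$ for some $i$. Together with (4), this proves (a). ∎

### Proofs of Lemma 2 and Theorem 3

Let $X_t$ be the change in the vector of type counts since time $0$, divided by $2r$. It uses steps from $\mathcal A$ and has norm at most $n$ throughout the run. Continue it with arbitrary steps after termination. Then $T\le T_n$.

Conversely, choose $\sigma$ and the initial states so that every type has at least $n/(2d)$ variables. Let the instance contain every constraint satisfied by $\sigma$. While $|X_t|\le\rho$, each type has at least $n/(2d)-2r\rho=n/(4d)\ge r$ variables. So for every flawed tuple $(q_i)$ and every $s\in R$, there are distinct variables of types $(q_i,s_i)$. The constraint $R$ on these variables belongs to the instance. Thus the scheduler can realise every step until time $T_\rho$.

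This proves Lemma 2. Theorem 3 follows from Theorem 2 and Lemmas 1 and 2. ∎

### Proof of Lemma 3

Choose a potential with $b|u|+b^2\operatorname{tr}M\le2V(b)$. The supports of the steps contain at most $\Lambda/d$ vectors $\xi$ in total.

Draw $x$ uniformly from $[-b/\sqrt d,b/\sqrt d]^d$. If $M\xi\ne0$, the affine function $x\mapsto\langle u-2Mx,\xi\rangle$ has a coefficient of absolute value at least $2|M\xi|/\sqrt d$. Its absolute value is therefore below $b|M\xi|/\Lambda$ with probability at most $d/(2\Lambda)$. By a union bound, some $x$ with $|x|\le b$ satisfies

$$\xi^\top M\xi\le|M\xi|\le\varepsilon\,|\langle u-2Mx,\xi\rangle|$$

for all these $\xi$.

Put $\Phi=(u-2Mx)/(2r)$, so that $\Delta=\langle u-2Mx,\xi\rangle$. The potential inequality at $x$ reads $\mathrm E\,\Delta-\mathrm E\,\xi^\top M\xi\le-1$, which gives (1). Finally, $\|\Phi\|_\infty\le(|u|+2b\operatorname{tr}M)/2\le2V(b)/b$. ∎

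### Proof of Lemma 4

Let $\nu$ be the distribution. If the conclusion fails, the tuple $q_i=q(\mu_i)$ is flawed. Let $(q_i')$ be its random replacement, and put $h_i=\Phi(q_i',\cdot)-\Phi(q_i,\cdot)$. The law of $(q_i')$ does not depend on the solution tuple $s$.

Minimality of $q_i$ and genericity give $\sum_a\mu_i(a)h_i(a)\ge\varepsilon\sum_a\mu_i(a)|h_i(a)|$. Averaging over $s\sim\nu$ and the replacement, we obtain

$$\mathrm E\sum_ih_i(s_i)\ge\varepsilon\,\mathrm E\sum_i|h_i(s_i)|\ge\varepsilon\,\mathrm E\Big|\sum_ih_i(s_i)\Big|.$$

This contradicts the strict inequality assumed for every $s\in R$. ∎

### Proof of Theorem 4

*Linear time implies finite duality.* If the rule has no flawed tuple, every instance is satisfiable and there is nothing to prove. Otherwise, Theorem 3 gives $\mathcal B_1=\emptyset$. By (F1), some $\Phi$ satisfies $\mathrm E\,\Delta\le-1$ for every step. Choose an integer $N>2r\|\Phi\|_\infty+1$.

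Take $N$ tuples, all but at most one of which lie in $R$. Let $\mu_i$ count their values in coordinate $i$. If $(q(\mu_i))_i$ were flawed, then with $h_i$ as above we would have

$$0\le\mathrm E\sum_i\sum_a\mu_i(a)h_i(a)\le-(N-1)+2r\|\Phi\|_\infty<0.$$

Hence $(f(\mu_i))_i\in R$. This is a tolerant polymorphism in the sense of Larose et al. [2007], and we finish as they do.

A minimal unsatisfiable instance with at least $N$ constraints has $N$ assignments that each violate just one constraint, a different one for each assignment. At every variable, apply $f$ to the counts of its $N$ values. The result satisfies every constraint, a contradiction.

*Finite duality implies linear time.* Take $N$ from the tree obstruction theorem and put $\eta=1/(Nr\sqrt{|D|})$. Let $Q$ be a finite $\eta^2/(6r)$-net of the probability simplex on $D$. Let $C_R$ be the convex hull of the points $(e_{s_1},\dots,e_{s_m})$ with $s\in R$.

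Declare a tuple flawed if its distance from $C_R$ exceeds $\eta$. Repair it by projecting onto $C_R$, as in the relaxation method [Agmon, 1954], and rounding each component to $Q$.

For a solution $\sigma$, consider $\sum_v|q_v-e_{\sigma(v)}|^2\le2n$. Projection decreases it by at least $\eta^2$. Rounding increases it by at most $3r\cdot\eta^2/(6r)=\eta^2/2$. Hence $T\le4n/\eta^2$.

It remains to find a decoder. Form an instance on the variable set $Q$ by imposing each $R$ on all its unflawed tuples. A solution of this instance is a decoder.

Consider a tree with at most $N$ constraints that maps into this instance. Each of its variables receives a distribution on $D$. Each constraint has a distribution on its relation whose marginals are within total variation $\eta\sqrt{|D|}/2$ of those distributions. Choose a maximal coupling on each incidence edge, and glue the couplings along the tree. The probability of any disagreement is at most $Nr\eta\sqrt{|D|}/2<1$. So the tree is satisfiable, and the tree obstruction theorem provides the decoder.

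The final assertion follows from Theorem 3. ∎

### Proof of Theorem 5

*Upper bound.* Use the following memoryless rule. If a variable of the selected constraint has a value in the wrong layer, set the first such variable to $0$ in the correct layer. Otherwise, flip a uniformly random variable of the clause within its layer.

The number of variables in a different layer from their solution value never increases, and each layer correction decreases it. By (★), $\mathcal B_1$ contains no layer correction.

Let $F_j$ count the variables with value $1_j$ and solution value $0_j$. We show by induction on $j$ that $F_j$ has zero expected change on $\mathcal B_1$, and that all gates from layer $j$ in $\mathcal B_1$ have $\sigma(x)=1_j$.

Within $\mathcal B_1$, only a gate from layer $j-1$ with $\sigma(z)=0_j$ can increase $F_j$. By induction it has $\sigma(x)=1_{j-1}$, so $\sigma(y)=0_j$. It therefore increases and decreases $F_j$ with equal probability. Thus (★) applies to $F_j$. It excludes the gates from layer $j$ with $\sigma(x)=0_j$, which completes the induction. It also excludes gates with solution values $(1,0,1)$, and all repairs of the exclusion clause.

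The only possible steps in $\mathcal B_1$ are therefore the unit repairs $u_j$, and the gates $g_j$ and $g_j'$ from layer $j$ with solution values $(1,1,1)$ and $(1,0,0)$. Since $g_j'$ can change $F_{j+1}$, it is not in $\mathcal B_2$.

We claim that no step in $\mathcal B_i$ involves a layer above $j=k-i+1$. This is clear for $i=1$. Assume it for $i$, and count the variables with value $0_j$ and solution value $1_j$. Within $\mathcal B_i$, only $u_j$ and $g_{j-1}$ can change this count, with expected changes $-1$ and $0$. By (★), $u_j\notin\mathcal B_i$ and $g_{j-1}\notin\mathcal B_{i+1}$. This proves the claim for $i+1$.

At $i=k$, the only candidate is $u_1$, which the same argument excludes. So $\mathcal B_k=\emptyset$ and $W(n)=O(n^k)$.

*Lower bound.* Consider any $K$-state rule solving $\Gamma_k$. It has a flawed tuple, since $\Gamma_k$ has unsatisfiable instances. We show that $V(b)=\Omega(b^k)$, with constants depending only on $k$ and $K$.

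Assume $V(b)<\infty$. Take $\Phi$ and $\varepsilon$ from Lemma 3, and put $H=2V(b)/b$ and $A=100K^2\varepsilon$. Let $b$ be large enough that $A\le1$.

Write $\mu_j(t)=e_{1_j}+te_{0_j}$. Call $t$ *generic in layer $j$* if this vector is $\varepsilon$-generic. The value $t=0$ is always generic. A row difference can violate genericity only if its two relevant entries have opposite signs. It then does so on one interval, whose endpoints have ratio

$$\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2\ge1-4\varepsilon. \tag{5}$$

Hence the nongeneric values in $[0,w]$ have measure at most $4\varepsilon K^2w=Aw/25$.

First, $f(\mu_j(t))=1_j$ for every $j$ and every $0\le t<1/(4H)$. Otherwise $q(\mu_j(t))$ is flawed for the unit clause. Minimality gives $\Delta\ge-2Ht$ for its repair. Then $\Delta-\varepsilon|\Delta|\ge-4Ht>-1$, contradicting (1).

Define $\theta_1=\min\{4,1/(5H)\}$ and $\theta_{j+1}=\min\{4,\theta_j/A\}$. We claim that

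$$f(\mu_j(t))=1_j\qquad\text{for all generic }t\le\theta_j. \tag{6}$$

The case $j=1$ has been proved. Assume (6) for $j<k$, and choose a generic $t_x\in[\theta_j/2,\theta_j]$. After normalisation, $\mu_j(t_x)$ gives the value $0_j$ probability at least $\theta_j/10$.

Three probabilities $p_x,p_y,p_z$ of being false are realised by a distribution on the gate whenever $p_z\le p_x+p_y$. Indeed, three events of probabilities $p_x$, $p_y$ and $1-p_z$ can then be arranged to cover the sample space. Also, $t\mapsto t/(1+t)$ is increasing and 1-Lipschitz. Lemma 4 therefore gives the following implication for generic $t',t$ in layer $j+1$:

$$f(\mu_{j+1}(t'))=1_{j+1}\ \text{ and }\ t\le t'+\theta_j/10\quad\Longrightarrow\quad f(\mu_{j+1}(t))=1_{j+1}.$$

Let $t\le\theta_{j+1}$ be generic. If $t\le\theta_j/10$, take $t'=0$. Otherwise there is a generic $t'\in[t-\theta_j/10,\,t-\theta_j/20]$, because the nongeneric values below $\theta_{j+1}$ have measure at most $\theta_j/25$. Repeating this descent finitely often proves (6) for $j+1$.

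Suppose $\theta_k=4$, and choose a generic $t\in[2,4]$. The normalised vector $\mu_k(t)$ gives $0_k$ probability above $1/2$. So it occurs as both marginals of a distribution on the exclusion clause. By (6), both marginals round to $1_k$, contradicting Lemma 4.

Hence $\theta_k<4$, which means $H>A^{1-k}/20$. Since $A=100K^2\Lambda/b$, we obtain $V(b)=\Omega(b^k)$.

Now apply Theorem 1(b) and Lemma 2 with $\rho=n/(8rd)$ and $b=\rho/(200d(k+1)\ln n)$. Choose $\tau=\Theta(b^k)$ below both $V(b)$ and $n^k$. Then $\Pr(T\le\tau)\le2d/n$, so $W(n)=\Omega((n/\log n)^k)$ uniformly over $K$-state rules. For a fixed rule, Theorem 3 improves this to $\Omega(n^k)$. ∎

### Proof of Theorem 6

Call an argument of a polymorphism *negligible* if the image of the polymorphism under the given map does not depend on it. For both conjunctions and affine functions, preservation of minors gives two properties.

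- **(N1)** An argument on which a binary polymorphism does not depend is negligible. Its two arguments are never both negligible.
- **(N2)** If $y$ is negligible in $g(y,x,x)$ and in $g(x,y,x)$, then it is negligible in $g(y,y,x)$.

By (N1) there is no constant polymorphism, so the rule has a flawed tuple. We use (N2) to enlarge a negligible weight repeatedly. This resembles the doubling behind the Horn-SAT integrality gaps of Guruswami and Zhou [2012].

Put $J=K^2|D|^3$, $\delta=1/(40J)$ and $b=\Lambda/\delta^2$. Suppose $V(b)<\infty$. Lemma 3 gives $\Phi$ with $\mathrm E\,\Delta<\delta^2\,\mathrm E|\Delta|$ for every step. There are finitely many such inequalities and they are strict. We may therefore perturb $\Phi$ so that $\Phi(q,a)\neq\Phi(q',a)$ for all $a$ and all $q\ne q'$.

For positive weights $w=(w_1,\dots,w_m)$, define

$$f_w(a_1,\dots,a_m)=f\Big(\sum_iw_ie_{a_i}\Big).$$

Call $w$ $\varepsilon$-generic if $\sum_iw_ie_{a_i}$ is $\varepsilon$-generic for every $(a_i)\in D^m$. By Lemma 4, $f_w$ is a polymorphism whenever $w$ is $\delta^2$-generic. Call $t\in(0,1)$ *good* if $(t,1-t)$ is $\delta$-generic.

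**Claim.** *For every good $t$, there is $s\in[t/3,2t/3]$ such that $s$ and $t-s$ are good and $(s,t-s,1-t)$ is $\delta^2$-generic.*

Choose $s$ uniformly from this interval. Fix a row difference $h$ and values $a_1,a_2,a_3$, and write $h_i=h(a_i)$. By the symmetry between $s$ and $t-s$, assume $|h_1|\ge|h_2|$. Put

$$Z=t|h_1|+(1-t)|h_3|,\qquad \ell(s)=sh_1+(t-s)h_2+(1-t)h_3.$$

For genericity of the triple, it suffices that $|\ell(s)|\ge\delta^2Z$. Since $t$ is good, $|\ell(t)|\ge\delta Z$. There are two cases.

- If $t|h_1-h_2|\le\delta Z/2$, then $|\ell(s)|\ge\delta Z/2\ge\delta^2Z$ for every $s$ in the interval.
- Otherwise, $|\ell(s)|<\delta^2Z$ has probability at most $6\delta^2Z/(t|h_1-h_2|)\le12\delta$.

Next fix a row difference and two values. By the calculation in (5), they violate goodness only when the odds $s/(1-s)$ lie in an interval with endpoint ratio at least $1-4\delta$. The corresponding interval of $s$ also has endpoint ratio at least $1-4\delta$. It meets $[0,t]$ in measure at most $4\delta t$, and so has probability at most $12\delta$. The same holds for $t-s$.

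The total failure probability is at most $36\delta J<1$, which proves the claim.

Each column of $\Phi$ has a unique minimum. Hence, for all sufficiently small $t>0$, we have $f_{(t,1-t)}(y,x)=f(e_x)$. For good such $t$, the argument $y$ is negligible by (N1).

For any good $t$, take $s$ from the claim and put $g=f_{(s,t-s,1-t)}$. Then

$$g(y,x,x)=f_{(s,1-s)}(y,x),\qquad g(x,y,x)=f_{(t-s,1-t+s)}(y,x),\qquad g(y,y,x)=f_{(t,1-t)}(y,x).$$

Both $s$ and $t-s$ are good and at most $2t/3$. By (N2) and induction, $y$ is negligible in $f_{(t,1-t)}(y,x)$ for every good $t$.

However, every $t$ sufficiently close to $1$ is good, since the differences of distinct rows have no zero entries. For such $t$ we also have $f_{(t,1-t)}(y,x)=f(e_y)$, so $x$ is negligible too. This contradicts (N1).

Thus $V(b)=\infty$. Both $b$ and $d$ are bounded by polynomials in $K$ that depend only on $\Gamma$. Theorem 1(b) and Lemma 2 give a constant $c_1$ such that, for $n\ge K^{c_1}$ and every integer $\tau\ge1$, some run satisfies

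$$\Pr(T\le\tau)\le2d\tau\,e^{-n/K^{c_1}}.$$

Take $\tau=\lfloor e^{n/K^c}\rfloor$ with $c$ sufficiently large in terms of $\Gamma$. ∎

### Proof of Theorem 7

Part (a) and the lower bound in (b) follow from Theorem 4.

For the upper bound in (b), it suffices by (★) to find a linear statistic that every flip changes and no step increases in expectation. For the first clause list, use the Hamming distance to $\sigma$.

For the second list, charge $r$ for each variable that is wrongly $0$, and $1$ for each variable that is wrongly $1$.

- Repairing a positive clause of width $w\le r$ has expected change at most $(-r+w-1)/w<0$.
- Repairing a negative unit clause has change $-1$.
- Repairing an implication gives equally likely changes $\pm r$ for solution values $(1,1)$, and $\pm1$ for $(0,0)$. It gives a strict decrease for $(0,1)$.

The third list is symmetric. Thus $\mathcal B_2=\emptyset$ and $W(n)=O(n^2)$.

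In case (c), there is no constant polymorphism, since otherwise every instance would be satisfiable and $\Gamma$ would have finite duality. The language is not walkable either. By the classification in Appendix B, its polymorphisms are all nonempty conjunctions, all nonempty disjunctions, or all nonconstant affine functions. After exchanging $0$ and $1$ if necessary, Theorem 6 applies. ∎
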